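# TENSORIZATION TAKES THE d-TH ROOT: SHARP SIZES OF NORMALIZED, FINITE-PRECISION TRANSFORMERS FOR INCOMPRESSIBLE FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tensorized Transformers attend along one coordinate at a time, and have been conjectured to use parameters more efficiently than full attention. We prove this under query–key normalization and finite precision, and we determine the gain. The target is the periodic incompressible Navier–Stokes solution operator in $d\ge2$ dimensions, on solutions bounded in $H^s$ for an integer $s>d/2+1$. The error is $\epsilon$ and the viscosity is at most $\epsilon^{2/s}$, which includes the Euler equations. Suppose that heads have a fixed dimension $k\ge2$, logits bounded by $B$, no additive relative-position bias, and polylogarithmically many bits of precision. Up to factors polylogarithmic in $B/\epsilon$, the least number of parameters is
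$$1+\epsilon^{-1/s}B^{-(k-1)/2}\ \text{ for tensorized attention},\qquad 1+\epsilon^{-d/s}B^{-(k-1)/2}\ \text{ for full attention}.$$
For fixed $B$, tensorization therefore takes the $d$-th root of the model size. The lower bounds hold at every depth and for arbitrary tokenwise maps. They rest on a nearly sharp bound for the information that one softmax head can transmit.

## 1 INTRODUCTION

Transformers are a standard tool for learning solution operators of partial differential equations (PDEs). Their continuum versions are universal approximators (Calvello et al., 2025), but so are networks whose only nonlocal operation is an average (Lanthaler et al., 2023a). Universality thus cannot rank attention patterns. Ranking them requires an upper bound for one pattern and a lower bound for another, on the same equation.

**Full attention** connects all pairs of tokens, and **windowed attention** connects nearby ones. **Tensorized attention**, or axial attention (Ho et al., 2019), connects the tokens on each grid line. Anonymous (2026) proved that tensorized Transformers are universal and found them more accurate than full attention on fluid benchmarks at matched parameter counts. That paper hypothesizes, in its Remark 4.2, that tensorization improves the approximation rate. The hypothesis is surprising, since a full head can imitate an axial head by suppressing every token off one line.

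That imitation needs large logits. The models in those experiments normalize queries and keys, and they grow by adding heads and blocks of a fixed head dimension. We show that the hypothesis is true under this way of scaling. A normalized head transmits a limited amount of information, almost independently of how many tokens it sees. A full head spends this capacity once on the whole grid. A tensorized head spends it again on every line, with the same parameters. Our contributions are:

- We show that a softmax head of fixed dimension $k$ and logit bound $B$ is described, for all queries simultaneously, by $B^{(k-1)/2}$ bits up to logarithmic factors. This yields lower bounds for finite-precision models of any depth.
- We determine, up to logarithmic factors, the size such a model needs for Euler and low-viscosity Navier–Stokes flow in $H^s$. If each head attends along $r$ coordinates and $B$ is fixed, the size is $\epsilon^{-r/s}$.
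- We show that these exponents persist for head dimension $O(\log(1/\epsilon))$ under unit-gain normalization and logarithmic precision. For fixed head dimension, we also locate the logit scale at which the advantage disappears.

## 2 PROBLEM SETUP

Let $\Omega=(\mathbb R/\mathbb Z)^d$ with $d\ge2$. For a viscosity $\nu\in[0,1]$, consider
$$\partial_tu+u\cdot\nabla u+\nabla\pi=\nu\Delta u,\qquad \operatorname{div}u=0,\qquad u(\cdot,0)=a.\tag{1}$$
Write $\|\cdot\|_\sigma$ for the $H^\sigma$ norm. Fix an integer $s>d/2+1$, a time $\tau>0$ and a radius $\rho>0$. Let $K$ be the set of inputs whose solution exists in $C([0,\tau];H^s)$ and satisfies $\|u(t)\|_s\le\rho$ throughout. The target operator is
$$\mathcal Ga=u(\cdot,\tau),\qquad a\in K.$$

## 3 METHODS

We define attention along a subset of coordinates (Section 3.1), assemble it into Transformers (Section 3.2), and specify the error and the precision (Section 3.3).

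### 3.1 Attention of Order r

Tokens are the points of the uniform grid $\Omega_m$ with $m$ points per axis, where $m$ is a power of two. A head of *order* $r$ is assigned exactly $r$ coordinates. Its *fibres* are the sets of $m^r$ tokens obtained by varying these coordinates and fixing the others. Order $1$ is tensorized attention, and order $d$ is full attention.

From features $z(x)$, the head forms three vectors in $\mathbb R^k$:
$$q=\mathsf N(W^Qz),\qquad \kappa=\mathsf N(W^Kz),\qquad v=W^Vz,\qquad\text{where }\mathsf N(y)=y/\sqrt{1+|y|^2}.$$
Its output at $x$ is $F(q(x))$, where
$$F(q)=\frac{\sum_y e^{B\,q\cdot\kappa(y)}\,v(y)}{\sum_y e^{B\,q\cdot\kappa(y)}}\tag{2}$$
and $y$ ranges over the fibre of $x$. We call $F$ the *response* of that fibre. Eq. 2 is query–key normalization (Dehghani et al., 2023) in uncentered form, with the gains collected into $B\ge1$. Unit gain corresponds to $B=\sqrt k$.

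**Example: translation.** Suppose a field must be shifted by half a period along $x_1$, using only uniform attention. Let head $h$ average the field after zeroing it outside the plane $x_1=h/m$. A tensorized head then tells every line its own $h$-th entry, so $m$ heads move all $m^d$ values. A uniform full head delivers the same $k$ numbers to the whole grid. We will show that input-dependent attention, nonlinearities and depth cannot close this gap.

### 3.2 Transformer Architecture

A *model of order $r$* consists of an affine lifting, a sequence of residual pre-LayerNorm blocks, and an affine readout. Each block has heads of order $r$ followed by a two-layer GELU MLP. We write $A$ for the total number of heads in all blocks. We write $P$ for the number of parameters, counting zero entries, so $P\ge A$.

Our lower bounds use only Eq. 2 and $|q|,|\kappa|\le1$. All other operations may be arbitrary functions of a single token's state and position. This covers learned and rotary positional embeddings. It excludes additive relative-position biases and convolutions between tokens.

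### 3.3 Discretization and Precision

Token $x$ receives its coordinates and the sample $a(x)$, rounded to a multiple of $m^{-s}$. Errors are measured by $\|f\|_{\Omega_m}^2=m^{-d}\sum_{x\in\Omega_m}|f(x)|^2$.

A model has *error $\epsilon$ at precision $p$* if the following holds for every $a\in K$. Whenever the entries of its head outputs are perturbed by at most $2^{-p}$ each, all entries of the values $v$ stay bounded by $2^p$, and the final output is within $\epsilon$ of $\mathcal Ga$. In other words, the model tolerates the rounding of its attention outputs.

## 4 APPROXIMATION THEORY

The proof below combines four lemmas, which are stated and proved in Appendix A.

**Theorem 4.1 (Size of normalized Transformers).** *There are $c_0,\epsilon_0>0$ depending only on $d,s,\tau,\rho$, and $C$ depending also on $k\ge2$, with the following property. Let $0<\epsilon<\epsilon_0$, $1\le r\le d$ and $B,p\ge1$. Let $m\ge c_0\epsilon^{-1/s}$ be a power of two.*

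*(i) If $\nu\le\epsilon^{2/s}$, every model of order $r$ with error $\epsilon$ at precision $p$, of any depth and width, satisfies*
$$A\ \ge\ \frac{\epsilon^{-r/s}}{C\,B^{(k-1)/2}\,\big(p+\log(mB)\big)^{k+1}}.\tag{3}$$

*(ii) If $\nu\in[0,1]$ and $p\ge5+d\log_2m$, some model of order $r$ has error $\epsilon$ at precision $p$, weights bounded by $(mB)^C$, and*
$$P\ \le\ \Big(1+\frac{m^r}{B^{(k-1)/2}}\Big)(\log m)^C.\tag{4}$$
*For $r=1$, its blocks sweep cyclically through the coordinates.*

*Proof.* For (i), we exhibit $\Theta(n^d)$ bits that the flow carries across the domain, with $n\asymp\epsilon^{-1/s}$. We then count the bits that the heads can deliver.

*Transported bits.* Take the constants $\gamma,\ell,c_1$ of Lemma A.2. Fix $\Lambda\ge1$ with $(\gamma/\Lambda)^{2/s}\le c_1$ and $2^{d+2}/(\ell\Lambda^2)\le1/8$. Let $n$ be the largest power of two with $\gamma n^{-s}\ge\Lambda\epsilon$. Then $n\asymp\epsilon^{-1/s}$ and $\nu n^2\le c_1$. Taking $c_0\ge4$ gives $m\ge4n$.

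The lemma provides a set $\mathcal Z$ of $\ell n^d$ cell indices and inputs $a_\sigma\in K$, for $\sigma\in\{\pm1\}^{\mathcal Z}$. For each offset $\vartheta\in\Omega_m\cap[\frac1{4n},\frac3{4n})^d$, put
$$Y_\vartheta=\{\ell e_1+z/n+\vartheta:\ z\in\mathcal Z\}.$$
These sets are disjoint, and their union $Y$ is a fraction $\ell2^{-d}$ of the grid. All inputs $a_\sigma$ agree on $Y$. At the point indexed by $z$, the number $(\mathcal Ga_\sigma)_1-\ell/\tau$ has sign $\sigma_z$ and magnitude at least $\Lambda\epsilon/2$. By Markov's inequality, any output with error $\epsilon$ gives the wrong sign on at most one eighth of $Y$.

*Delivered bits.* Lemma A.1, with $\eta=2^{-2p}$, gives a list of at most $e^E$ functions, where
$$E\le C_kB^{(k-1)/2}\big(p+d\log(mB)\big)^{k+1}.$$
After scaling by $2^p$, the list approximates each component of every possible response to within $2^{-p}$. Run the model block by block, and replace each component of each response by the first such approximation in the list. This is an admissible perturbation, so the error remains at most $\epsilon$.

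By induction over the blocks, the state of a token is determined by its own input and the list entries chosen on its fibres. The set $Y_\vartheta$ meets at most $n^{d-r}$ fibres of each head. As $\sigma$ varies, the output on $Y_\vartheta$ therefore takes at most $\exp(Akn^{d-r}E)$ values.

*Comparison.* Choose $\vartheta$ for which the fraction of wrong signs, averaged over $\sigma$, is at most $1/8$. For at least half of the vectors $\sigma$, this fraction is at most $1/4$. A Hamming ball of relative radius $1/4$ contains at most a fraction $e^{-|\mathcal Z|/8}$ of all sign vectors, by Hoeffding's inequality. Hence the output on $Y_\vartheta$ takes at least $\frac12e^{|\mathcal Z|/8}$ values, and
$$A\,k\,n^{d-r}E\ \ge\ \ell n^d/8-\log2.\tag{5}$$
This proves Eq. 3.

For (ii), Lemma A.3 computes $\mathcal G$ to error $O(m^{-s})$ by a parallel program of polylogarithmic cost. Lemma A.4 realizes this program with the stated parameter count and additional error $m^{-s}$. The total error is at most $\epsilon$ when $c_0$ is large. □

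**Remark 4.2 (Exact arithmetic).** Consider a model from Section 3.2 with $L$ blocks and a fixed LayerNorm stabilizer. Suppose its widths, head counts and weights are at most $W\ge B/\epsilon$. Its values are then bounded by $W^{O(1)}$, and each block is $W^{O(1)}$-Lipschitz in the maximum norm. Error $\epsilon/2$ in exact arithmetic thus implies error $\epsilon$ at some precision $p=O(L\log W)$. When $L\log W$ and $\log m$ are $\epsilon^{-o(1)}$, the bound $A\ge\epsilon^{-r/s+o(1)}B^{-(k-1)/2}$ therefore needs no precision assumption.

## 5 COMPARISONS

### 5.1 Main Results

Throughout this section, $\nu\le\epsilon^{2/s}$, the grid is the coarsest one allowed by Theorem 4.1, and $5+d\log_2m\le p\le\epsilon^{-o(1)}$. Let $P_r(\epsilon)$ be the least parameter count of a model of order $r$ with error $\epsilon$ at precision $p$. Theorem 4.1 gives the following law.

**Corollary 5.1.** *Fix $k\ge2$ and $\beta\ge0$, and let $B\asymp\epsilon^{-\beta}$. Then*
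$$P_r(\epsilon)=\epsilon^{-\max\{0,\ r/s-\beta(k-1)/2\}+o(1)}.$$

For bounded logits, the best error with $P$ parameters is therefore $P^{-s+o(1)}$ for tensorized attention and $P^{-s/d+o(1)}$ for full attention.

Attention within windows of side $w$ tokens needs at least $\ell m/(2w)$ blocks, whatever its logits. To see this, take two sign vectors that differ exactly where $z_1<\ell n/2$. The correct signs then differ on half of $Y$, at distance at least $\ell/2$ from every point where the inputs differ. With fewer blocks, the model's two outputs coincide there. One of them is wrong on at least a quarter of $Y$, contradicting the bound of one eighth above.

Table 1: Exponent of $1/\epsilon$ in the least parameter count, for fixed $k$.

| Pattern | Fixed $B$ | $B\asymp\epsilon^{-\beta}$ |
|---|---|---|
| Full | $d/s$ | $\max\{0,\ d/s-\beta(k-1)/2\}$ |
| Windowed, fixed $w$ | at least $1/s$ | at least $1/s$ |
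| Tensorized | $1/s$ | $\max\{0,\ 1/s-\beta(k-1)/2\}$ |

Tensorized attention always has the smallest exponent. It is strictly better than both alternatives when $0<\beta<2d/(s(k-1))$.

Blocks that sum separately parameterized coordinate attentions also have order $1$, and they include sequential blocks as a special case. Sequential and parallel coupling thus have the same exponent.

### 5.2 Related Works

**Operator approximation.** Kovachki et al. (2021) approximate Navier–Stokes flow with Fourier neural operators by emulating a time-stepping scheme. Their size exponent grows with $d$. Yan et al. (2026) prove Transformer upper bounds for input classes with polynomial covering numbers, a condition that Sobolev balls do not satisfy. Lanthaler et al. (2023b) use transport to prove lower bounds for architectures with linear reconstruction. Wen & Mishra (2026) observe that a Transolver coupling transmits finitely many functionals of the field. Theorem 4.1 gives matching bounds for softmax attention with input-dependent keys and nonlinear reconstruction.

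**Compression of attention.** The closest result to Lemma A.1 is due to Sui et al. (2026). For fixed keys and unit queries, they cover the rows of an attention matrix to accuracy $\eta$ by $O_k((1+B/\eta^2)^{(k-1)/2})$ rows. The exponent $(k-1)/2$, and its connection with convex approximation, are already present there. We need a bound that is polylogarithmic in $1/\eta$ and also describes the keys and values, because $\eta=2^{-2p}$ and the keys depend on the input. Our proof combines the convex geometry of Dudley (1974) with local expansions in the style of Greengard & Strain (1991). Proposition 5.2 uses the polynomial approximation regime of Alman & Song (2023).

**Communication.** Sanford et al. (2023) use communication arguments against one attention layer, and Chen et al. (2024) use them against causal models of constant depth. Normalization lets us treat unmasked models of any depth. The mechanism resembles the contrast between a processor array with one global bus and one with a bus on each row and column (Prasanna Kumar & Raghavendra, 1987).

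### 5.3 Effect of the Head Dimension

Anonymous (2026, Fig. 8) increase the head count at fixed width, which shrinks $k$, and find that full attention deteriorates first. Corollary 5.1 has the same ordering. For fixed $\beta>0$, a model of size $\epsilon^{-o(1)}$ exists exactly when $k-1\ge2r/(s\beta)$. This threshold is $d$ times larger for full attention.

The separation also persists for heads of growing dimension.

**Proposition 5.2.** *In the setting of Section 5.1, let $k,p=O(\log(1/\epsilon))$ and $B=o(\log(1/\epsilon))$. This includes unit gain, $B=\sqrt k$. Then $P_r(\epsilon)=\epsilon^{-r/s+o(1)}$.*

*Proof.* Fix $\theta\in(0,1/2)$ and put $g=\lceil\theta\log(1/\epsilon)\rceil$. Since $B/g\to0$, the quantity $e^{2B}(2B)^{g+1}/(g+1)!$ decays faster than every power of $\epsilon$. Lemma A.1(b) therefore applies for small $\epsilon$. Moreover,
$$\binom{k+g}{k}\le\Big(\frac{e(k+g)}g\Big)^g=\epsilon^{-O(\theta\log(1/\theta))}.$$
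As $\theta$ is arbitrary, Eq. 5 holds with $E=\epsilon^{-o(1)}$. The upper bound follows from Lemma A.3 and the last assertion of Lemma A.4. □

## 6 DISCUSSION

Under normalization and finite precision, the size of a Transformer for weakly viscous flow is governed by the information that each fibre must carry. A full head has a single fibre containing $\epsilon^{-d/s}$ significant values. A tensorized head has many fibres containing $\epsilon^{-1/s}$ each, and serves them all with shared parameters.

The result has limits. First, it is asymptotic. The logarithmic factor in Eq. 3 is very large for $k=64$, so the theorem does not predict the improvements measured on current benchmarks. Second, the upper bound emulates a numerical method on rounded data and says nothing about training. Third, only the parameter exponent is independent of $d$. The model still processes $m^d$ tokens, and the constants and required smoothness depend on $d$. Finally, we do not determine the optimal size when $\nu\gg\epsilon^{2/s}$, on domains with boundaries, or with additive relative-position biases.

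## A ASSUMPTIONS AND PROOFS

### A.1 Functional Setting

We use $\|f\|_\sigma^2=\sum_{\omega\in\mathbb Z^d}\langle\omega\rangle^{2\sigma}|\hat f(\omega)|^2$, where $\langle\omega\rangle^2=1+|\omega|^2$. Let $\mathbb P$ be the Leray projection, which fixes constants. Let $\Pi_n$ be the truncation to $|\omega|_\infty\le n$, and let $I_m$ be trigonometric interpolation on $\Omega_m$. Note that $s\ge3$. We use four standard facts, with constants independent of $\nu$.

**(F1) Products.** Multiplication maps $H^{\sigma_1}\times H^{\sigma_2}$ boundedly into $H^\sigma$ if $0\le\sigma\le\min(\sigma_1,\sigma_2)$ and $\sigma_1+\sigma_2-\sigma>d/2$. By duality, multiplication by an $H^{s-1}$ function is bounded on $H^\sigma$ for $|\sigma|\le s-1$. Also, $\|f\otimes f\|_s\le C\|f\|_{L^\infty}\|f\|_s$.

**(F2) Energy estimates** (Kato, 1972; Majda & Bertozzi, 2002). Eq. 1 has a solution with $\|u(t)\|_s\le2\|a\|_s$ for $t\le c/\|a\|_s$. Solutions bounded in $H^s$ depend Lipschitz continuously on their data in $L^2$, and in particular are unique. For divergence-free $u$, one has $|\langle u\cdot\nabla e,e\rangle_{s-1}|\le C\|u\|_s\|e\|_{s-1}^2$.

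**(F3) Sampling.** One has $\|I_mf\|_0=\|f\|_{\Omega_m}$ and $\|I_mf-f\|_0\le Cm^{-s}\|f\|_s$.

**(F4) Composition** (Inci et al., 2013). If $\|\xi\|_s$ is sufficiently small, then $\mathrm{id}+\xi$ is a diffeomorphism and $\|f\circ(\mathrm{id}+\xi)^{-1}\|_s\le C\|f\|_s$.

### A.2 Capacity of a Head

**Lemma A.1 (Entropy of softmax responses).** *Let $k\ge2$, $B\ge1$, $0<\eta\le1$ and $T=\log(eMB/\eta)$. On the unit ball of $\mathbb R^k$, consider all functions*
$$F(q)=\frac1{Z(q)}\sum_{i=1}^Me^{Bq\cdot\kappa_i}v_i,\qquad Z(q)=\sum_{i=1}^Me^{Bq\cdot\kappa_i},$$
*with $|\kappa_i|\le1$ and $v_i\in[-1,1]$. Some list of at most $e^E$ functions approximates each of them uniformly within $\eta$, with either of the following bounds.*

*(a) $E\le C_kB^{(k-1)/2}T^{k+1}$.*

*(b) $E\le Ck(T+\log k)\binom{k+g}k$, for any $g$ with $e^{2B}(2B)^{g+1}/(g+1)!\le\eta/(CM)$. Here $C$ is absolute.*

*Proof.* It suffices to describe $F$ within $O(\eta)$ by the stated number of bits, for $\eta$ below an absolute constant. We can then rescale $\eta$. Since the numerator is bounded by $Z(q)$, it is enough to describe the numerator and denominator within $O(\eta)Z(q)$.

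*Step 1: one group of keys.* Let $Q$ be a set of queries and $I$ a nonempty set of indices such that
$$|Bq\cdot(\kappa_j-\kappa_i)|\le D\qquad(q\in Q,\ i,j\in I).\tag{6}$$
Choose $g$ with $e^DD^{g+1}/(g+1)!\le\eta/M$. Carathéodory's theorem for cones gives weights $\lambda_i\ge0$, at most $2\binom{k+g}k$ of them nonzero, such that
$$\sum_I\lambda_if(\kappa_i)=\sum_If(\kappa_i),\qquad\sum_I\lambda_if(\kappa_i)v_i=\sum_If(\kappa_i)v_i$$
for all polynomials $f$ of degree at most $g$. In particular, $\sum_I\lambda_i=|I|$.

Fix $i_0\in I$. Factor out $e^{Bq\cdot\kappa_{i_0}}\le Z(q)$ and expand the remaining exponential to degree $g$. This shows that inserting the weights changes the contribution of $I$ to the numerator or denominator by at most $2\eta|I|Z(q)/M$, for every $q\in Q$.

Round the surviving weights and values to accuracy $\eta/M$, and their keys to accuracy $\eta/(MB)$. Each exponential is at most $Z(q)$, so this adds an error $O(\eta|I|/M)Z(q)$. The group is now described by $O\big(k(T+\log k)\binom{k+g}k\big)$ bits. Taking all indices and $D=2B$ proves (b).

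*Step 2: forming groups.* Queries with $|q|\le1/B$ need one group, with $D=2$. Cover the other queries by shells $t/2<|q|\le t$, where $t=1,\frac12,\dots$ and $Bt>1$.

Fix a shell, put $\delta=T/(Bt)$, and tile $\mathbb R^k$ by cubes of side $\sqrt\delta$. A *query cell* $Q$ consists of the queries in the shell whose direction $q/|q|$ lies in one cube. Let $h(q)=\max_iq\cdot\kappa_i$. Call $i$ *relevant* to $Q$ if $B(h(q)-q\cdot\kappa_i)\le T$ for some $q\in Q$. The direction $\theta_i$ of such a query satisfies
$$h(\theta_i)-\theta_i\cdot\kappa_i\le2\delta.\tag{7}$$
On $Q$, the irrelevant indices contribute at most $Me^{-T}Z(q)\le\eta Z(q)$, and we discard them.

Group the relevant indices by the cube containing their key. If $i,j$ lie in one group and $q\in Q$ has direction $\theta$, then
$$\theta\cdot(\kappa_j-\kappa_i)\le\theta_i\cdot(\kappa_j-\kappa_i)+|\theta-\theta_i|\,|\kappa_j-\kappa_i|\le(2+k)\delta.$$
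Thus Eq. 6 holds with $D=(k+2)T$, and Step 1 applies with $g=O_k(T)$. Each group takes $O_k(T^{k+1})$ bits, including the name of its query cell. The groups of one cell are disjoint, so their errors sum to $O(\eta)Z(q)$.

*Step 3: counting groups.* We claim that a shell has $O_k(1+\delta^{-(k-1)/2})$ nonempty groups in total. This is clear if $\delta$ exceeds a small constant depending on $k$, so assume that it does not.

From each group choose a pair $(\theta,\kappa)$ satisfying Eq. 7, and put $\zeta=\theta+\kappa$. Let $\mathcal C$ be the convex hull of all keys. Then
$$1\ \ge\ \operatorname{dist}(\zeta,\mathcal C)\ \ge\ \theta\cdot\zeta-h(\theta)\ \ge\ 1-2\delta.$$
Every cube containing such a point lies in the set $\{|\operatorname{dist}(\cdot,\mathcal C)-1|\le C_k\sqrt\delta\}$. Since $\mathcal C$ lies in the unit ball, Steiner's formula bounds the volume of this set by $O_k(\sqrt\delta)$. The points $\zeta$ therefore occupy $O_k(\delta^{-(k-1)/2})$ cubes.

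For two chosen pairs, Eq. 7 gives $(\theta-\theta')\cdot(\kappa-\kappa')\ge-4\delta$. If $\zeta$ and $\zeta'$ share a cube, then
$$|\theta-\theta'|^2+|\kappa-\kappa'|^2\le|\zeta-\zeta'|^2+8\delta\le(k+8)\delta.$$
A group is determined by the cubes containing $\theta$ and $\kappa$. Each occupied cube thus accounts for $O_k(1)$ groups, which proves the claim.

Since $T\ge1$ and $Bt>1$, the shell has $O_k((Bt)^{(k-1)/2})$ groups. Summing this geometric series over the shells proves (a). □

### A.3 Transport of Information

**Lemma A.2 (Transported signs).** *There are $\gamma,c_1\in(0,1]$ and a power of two $\ell\le1/2$, depending only on $d,s,\tau,\rho$, with the following property. Let $n\ge2/\ell$ be a power of two with $\nu n^2\le c_1$, and let $\mathcal Z=\{z\in\{0,\dots,n-1\}^d:z_1<\ell n\}$. There are inputs $a_\sigma\in K$, for $\sigma\in\{\pm1\}^{\mathcal Z}$, such that $\sigma_z$ affects $a_\sigma$ only in the cell $(z+(0,1)^d)/n$, and*
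$$\sigma_z\big((\mathcal Ga_\sigma)_1(x)-\ell/\tau\big)\ge\tfrac12\gamma n^{-s}\qquad\text{for }x\in\ell e_1+\big(z+[\tfrac14,\tfrac34]^d\big)/n.$$

*Proof.* Choose $\ell\le\rho\tau/2$. Let $\chi\in C_c^\infty((0,1)^d)$ equal $x_2$ near $[\frac14,\frac34]^d$. The field $\psi=(\partial_2\chi,-\partial_1\chi,0,\dots,0)$ is divergence-free and equals $e_1$ on that cube. Put
$$b=\gamma n^{-s}\sum_{z\in\mathcal Z}\sigma_z\psi(nx-z),\qquad a_\sigma=(\ell/\tau)e_1+b.$$
The supports are disjoint, so $\|b\|_s\le C\gamma$, $\|b\|_{L^\infty}\le C\gamma n^{-s}$ and $\|\Delta b\|_{L^\infty}\le C\gamma n^{2-s}$.

For small $\gamma$, (F2) gives a solution $u$ with datum $b$ and $\|u(t)\|_s\le C\gamma\le\rho/2$ on $[0,\tau]$. By Galilean invariance, $a_\sigma\in K$ and
$$\mathcal Ga_\sigma(x)=(\ell/\tau)e_1+u(x-\ell e_1,\tau).$$

Let $b_t=e^{\nu t\Delta}b$ and $f=u-b_t$. Then $f(0)=0$ and
$$\partial_tf+\mathbb P(u\cdot\nabla f+f\cdot\nabla b_t)-\nu\Delta f=-\mathbb P\operatorname{div}(b_t\otimes b_t).$$
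The heat flow contracts both $L^\infty$ and $H^s$. By (F1), the right side therefore has $H^{s-1}$ norm at most $C\gamma^2n^{-s}$. The $H^{s-1}$ energy estimate and Gronwall's inequality give $\|f(\tau)\|_{s-1}\le C\gamma^2n^{-s}$. Since $H^{s-1}\subset L^\infty$,
$$\|u(\tau)-b\|_{L^\infty}\le C\|f(\tau)\|_{s-1}+\nu\tau\|\Delta b\|_{L^\infty}\le C(\gamma+\nu n^2)\,\gamma n^{-s}.$$
Choose $\gamma$ and $c_1$ with $C(\gamma+c_1)\le1/2$. □

### A.4 A Parallel Solver

Index each token by the $d\log_2m$ binary digits of its coordinates. In a *program of cost $S$*, each token holds at most $S$ bits, initially its index and its rounded input. There are at most $S$ rounds. In each round, every token receives the bits of the partner whose index differs in one prescribed digit. It then updates its bits by a Boolean circuit of size at most $S$. The digit and the circuit may depend on the round, but are common to all tokens. The final bits encode the output, with $O(\log m)$ digits per component.

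Three operations have polylogarithmic cost:

- arithmetic and elementary functions with polylogarithmically many digits;
- the radix-two fast Fourier transform (FFT);
- *fetching*, in which every token reads a record from any token of its choice. Repeated requests are allowed, and $O(\log^2m)$ rounds suffice (Nassimi & Sahni, 1981).

The next lemma is an auxiliary tool. It builds on the time analyticity of particle paths (Serfati, 1995; Zheligovsky & Frisch, 2014) and its numerical use by Podvigina et al. (2016). To handle viscosity we place the time supremum inside the frequency sum, as in Chemin & Lerner (1995).

**Lemma A.3 (Solver).** *For every $\nu\in[0,1]$ and every sufficiently large power of two $m$, a program of cost $(\log m)^C$ computes $\mathcal Ga$ on $\Omega_m$ with error at most $Cm^{-s}$ for all $a\in K$. The constants depend only on $d,s,\tau,\rho$.*

*Proof.* Put $n=\lfloor m/(8d)\rfloor$. In Steps 1–4 we solve up to time $1$ from a divergence-free datum with $a=\Pi_na$ and $\|a\|_s\le\mu$, where $\mu$ is a small constant. Step 5 removes these restrictions.

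*Step 1: a contraction.* For a field $U(y,t)$, put
$$\xi=\int_0^tU\,dt',\qquad J=\mathrm{Id}+D\xi,\qquad G=(\operatorname{adj}J)(\operatorname{adj}J)^\top.$$
With $\operatorname{div}(G\nabla U)$ taken componentwise, define
$$\begin{aligned}Q_0&=-\mathbb P[(D\xi)^\top U],\qquad Q_1=-\nabla\Delta^{-1}[\det J-1-\operatorname{div}\xi],\\ Q_2&=\mathbb P\big[J^\top\operatorname{div}(G\nabla U)-\Delta(J^\top U)\big],\\ w&=e^{\nu t\Delta}a+\nu\int_0^te^{\nu(t-t')\Delta}Q_2\,dt',\qquad\Phi(U)=w+Q_0+\partial_tQ_1.\end{aligned}$$
We expand $\partial_tQ_1$ by the product rule, so $\Phi$ contains no time derivative of $U$.

Let $\Sigma=\{0<|t|<4,\ |\arg t|<\pi/4\}$. Consider fields whose Fourier coefficients are holomorphic in $\Sigma$ and continuous on its closure, with norms
$$[U]_\sigma^2=\sum_\omega\langle\omega\rangle^{2\sigma}\sup_{t\in\Sigma}|\hat U(\omega,t)|^2.$$
Then $[\xi]_\sigma\le4[U]_\sigma$ and $[e^{\nu t\Delta}a]_s\le\mu$. Integrating along rays shows that the Duhamel term in $w$ has $\sigma$-norm at most $C[Q_2]_{\sigma-2}$, uniformly in $\nu\in[0,1]$. The Sobolev product rules hold in these norms, by applying them to the functions with Fourier coefficients $\sup_t|\hat U(\omega,t)|$.

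The map $\Phi(U)-e^{\nu t\Delta}a$ is a finite sum of multilinear terms $\mathcal Q$ of degrees $j\ge2$. We claim that each satisfies
$$[\mathcal Q(U_1,\dots,U_j)]_\sigma\le C\,[U_i]_\sigma\prod_{l\ne i}[U_l]_s\qquad\text{for }\sigma\in\{0,s\}\text{ and every }i.\tag{8}$$

Write $\omega_l$ for the input frequencies and $\omega$ for their sum. Since $\mathbb P(\omega)\omega_1=-\mathbb P(\omega)\omega_2$, the symbol of $Q_0$ is $O(\min(|\omega_1|,|\omega_2|))$. The degree-$j$ part of $\det J$ has symbol proportional to
$$\langle\hat\xi_1\wedge\dots\wedge\hat\xi_j,\ \omega_1\wedge\dots\wedge\omega_j\rangle,$$
and any $\omega_i$ in this wedge can be replaced by $\omega$. In particular, this part has mean zero. The symbols of both $Q_0$ and $Q_1$ are thus $O(\prod_{l\ne i}|\omega_l|)$ for every $i$. Young's inequality and the bound $\sum_\omega|\omega||\hat f(\omega)|\le C\|f\|_s$ give Eq. 8 for $\sigma=0$. For $\sigma=s$, split the sum according to the largest frequency $\omega_i$ and use $\langle\omega\rangle\le C\langle\omega_i\rangle$.

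For $Q_2$ we need the corresponding bound in the norm of order $\sigma-2$. We have
$$Q_2=\Delta Q_0+\mathbb P[J^\top\operatorname{div}(G\nabla U)-\Delta U].$$
The bracket is a sum of terms $f_0\,\partial(f_1\cdots f_l)$. Each factor is a first derivative of $\xi$ or $U$, except that $f_0$ may be $1$. For $\sigma=s$, all factors lie in $H^{s-1}$ and (F1) applies. For $\sigma=0$, one factor is measured in $H^{-1}$. If it is inside the derivative, (F1) applies because $s-1\ge2$. If it is $f_0$, we use $H^{-1}\cdot H^{s-2}\subset H^{-2}$, which is dual to the case $H^2\cdot H^{s-2}\subset H^1$ of (F1). This proves Eq. 8.

For small $\mu$, the map $\Phi$ therefore preserves the ball $[U]_s\le2\mu$. On this ball it contracts both $[\cdot]_s$ and $[\cdot]_0$ by a factor $1/2$. Let $U$ be its fixed point, which is real for real $t$.

*Step 2: the fixed point solves Eq. 1.* The field $U$ lies in $C([0,1];H^s)$, is smooth in time for $t>0$, and satisfies $U(0)=a$. Taking the divergence of $U=\Phi(U)$ and integrating in time gives $\det J=1$. Applying $\mathbb P$ instead gives $w=\mathbb P[J^\top U]$.

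Now $\partial_tw=\nu\Delta w+\nu Q_2$, and $(DU)^\top U$ is a gradient. Hence
$$\mathbb P\big[J^\top\big(\partial_tU-\nu\operatorname{div}(G\nabla U)\big)\big]=0.$$
Put $X=\mathrm{id}+\xi$ and $u=U\circ X^{-1}$. Since $\det J=1$, the field $u$ is divergence-free and $\operatorname{div}(G\nabla U)=(\Delta u)\circ X$. The last display says that $\partial_tu+u\cdot\nabla u-\nu\Delta u$ is a gradient. By (F4) and (F2), $u$ is the solution of Eq. 1.

*Step 3: computing the iteration.* Let $U^0=a$ and $U^{i+1}=\Pi_n\Phi(U^i)$. These iterates stay in the ball, and
$$[U^{i+1}-U]_0\le\tfrac12[U^i-U]_0+2\mu n^{-s}.$$
After $i_*=O(\log m)$ iterations the error is $O(m^{-s})$.

To represent the iterates, let $N=\lceil\log^3m\rceil$. On each time interval $[2^{-l-1},2^{-l}]$, for $0\le l<N$, use Chebyshev interpolation of degree $N$. On $[0,2^{-N}]$, use the constant $a$. Each dyadic interval has a Bernstein ellipse of one fixed parameter inside $\Sigma$. Also $U^i(t)-a=O(m^Ct)$, since every nonlinear term contains a factor $\xi$. The representation error of an exact iterate is therefore at most $m^Ce^{-cN}$, uniformly over Fourier coefficients and $t\in[0,1]$.

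The program applies $\Pi_n\Phi$ and then this interpolation. In the same uniform norm, the combined map is $m^C$-Lipschitz on bounded sets. After $i_*$ steps, the accumulated error is $m^{O(\log m)}e^{-cN}$, which decays faster than every power of $m$. Polylogarithmically many digits make the rounding errors equally small.

Each step has polylogarithmic cost. The nonlinearities have degree at most $2d$, so their frequencies stay below $m/2$ and FFTs compute them without aliasing. In time they are piecewise polynomials of degree $O(N)$. The token holding a frequency evaluates its Duhamel integrals, which are elementary integrals of a polynomial times an exponential.

*Step 4: returning to the grid.* Put $\tilde U=U^{i_*}(1)$, $\tilde\xi=\int_0^1U^{i_*}dt$ and $\tilde u=\tilde U\circ(\mathrm{id}+\tilde\xi)^{-1}$. By (F4), $\|\tilde u\|_s\le C$. A change of variables gives
$$\|\tilde u-u(1)\|_0\le C\big(\|\tilde U-U(1)\|_0+\|\nabla u(1)\|_{L^\infty}\|\tilde\xi-\xi(1)\|_0\big)\le Cm^{-s}.$$
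By (F3), the same bound holds on the grid.

For small $\mu$, the map $y\mapsto x-\tilde\xi(y)$ contracts by a factor $1/2$. Token $x$ iterates it $O(\log m)$ times and then evaluates $\tilde U$, obtaining $\tilde u(x)$ within $O(m^{-s})$.

Each off-grid evaluation uses a Taylor expansion about a grid point $y'$ with $|y-y'|_\infty\le1/m$ (Anderson & Dahleh, 1996). Every frequency present satisfies $|2\pi\omega\cdot(y-y')|<1$, so order $O(\log m)$ gives error $O(m^{-s})$. The $O(\log^dm)$ derivatives are computed by FFT and fetched from $y'$.

*Step 5: the full time interval.* Divide $[0,\tau]$ into a fixed number of steps of length $\Delta t\le\min(1,\mu/(\rho+1))$. Suppose a grid function $g_j$ satisfies $\|g_j-u(t_j)\|_{\Omega_m}\le C_jm^{-s}$. The rounded input does so for $j=0$.

Set $a_j=\mathbb P\,\Pi_{n_j}I_mg_j$ with $n_j=\lfloor\alpha_jm\rfloor\le n$. By (F3),
$$\|a_j-\Pi_{n_j}u(t_j)\|_s\le C\alpha_j^s(C_j+\rho),$$
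which is at most $1$ for a small constant $\alpha_j>0$. Thus $\|a_j\|_s\le\rho+1$ and $\|a_j-u(t_j)\|_0=O(m^{-s})$.

Rescaling time turns the next step into a unit-time problem with datum $\Delta t\,a_j$ and viscosity $\nu\Delta t\le1$. Steps 1–4 apply to it. Together with (F2) and (F3), they give $g_{j+1}$ with error $C_{j+1}m^{-s}$. The number of steps is independent of $m$, which completes the proof. □

### A.5 Transformer Realization

**Lemma A.4 (Realization).** *Consider a program of cost $S\le m$ with uniformly bounded inputs, and let $1\le r\le d$. A model of order $r$ reproduces its output within $m^{-s}$ at every precision $p\ge5+d\log_2m$. The model has weights at most $(mB)^C$ and at most $(1+m^rB^{-(k-1)/2})S^C$ parameters, where $C$ may depend on $k$. Alternatively, uniform attention achieves the same accuracy with $k\,m^rS^{C'}$ parameters, where $C'$ is independent of $k$.*

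*Proof.* We first use ideal operations and omit LayerNorm. A *threshold* writes $\min(1,\max(0,t))$ into an empty channel, where $t$ is an affine function of the channels that always lies outside $(-1,2)$. An *erasure* subtracts a channel from itself.

Thresholds implement Boolean gates. With slopes $O(m^s)$, they also extract, one at a time, the digits of the coordinates and of the rounded input. Erasures allow scratch channels to be reused, so width $O(S)$ suffices. It remains to implement communication.

*Sending one bit.* Partners differ in a single coordinate. Use heads whose $r$ coordinates include it, and index each fibre by $0\le i<M=m^r$.

For a small constant $c=c(k,d)$, let $t\ge0$ be the largest integer with $2^{t(k-1)}\le M$ and $4^t\le cB/\log m$. Take $t=0$ if there is none. With $R=2^{t(k-1)}$, maximality gives
$$M/R\le C\big(1+MB^{-(k-1)/2}\big)(\log m)^{(k-1)/2}.\tag{9}$$

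Write $i=hR+j$ with $0\le j<R$, and let $j_1,\dots,j_{k-1}$ be the base-$2^t$ digits of $j$. Give token $i$ the unit key in the direction of
$$(1,\ 2^{-t}j_1,\ \dots,\ 2^{-t}j_{k-1}).\tag{10}$$
This vector is affine in the binary digits of $i$. Each token uses its partner's key as its query. Distinct keys are at distance at least $c_k2^{-t}$. For small $c$, matching logits therefore exceed all other logits by at least $\log(32M^2)$. If $t=0$, use zero queries and keys.

For each $h=0,\dots,M/R-1$, apply one head. A token's value is the bit it must send if $\lfloor i/R\rfloor=h$, and zero otherwise. The $M/R$ tokens matching a query receive equal weights, and all others together receive at most $1/(32M)$. Also $2^{-p}\le1/(32M)$. For a query with index $j$, the perturbed head output multiplied by $M/R$ is therefore within $1/16$ of the bit of token $hR+j$.

A threshold recovers this bit. The receiver keeps it if $hR+j$ is its partner, and then erases the scratch channels.

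Sending one bit thus takes $O((M/R)\log m)$ blocks. The whole program takes $O((M/R)S^2\log m)$ blocks, each with one head and $O(S^2+kS)$ parameters. Since $S\ge\log_2m$, Eq. 9 gives the first parameter count. Choosing $t=0$ gives the second. For $r=1$, inserting identity blocks puts the coordinates in cyclic order at the cost of a factor $d$.

*GELU and normalization.* Let $\lambda$ be large. The function
$$\big[\mathrm{GELU}(\lambda t)-\mathrm{GELU}(\lambda t-\lambda)\big]/\lambda$$
is uniformly within $1/\lambda$ of the threshold function. The identity $\mathrm{GELU}(t)-\mathrm{GELU}(-t)=t$ implements erasure. Multiplying Eq. 10 by $\lambda$ before applying $\mathsf N$ gives the unit key within $\lambda^{-2}$.

For LayerNorm we use the paired channels of Anonymous (2026, Lemma C.6). Store each channel together with its negative, and add two constant channels $\pm\lambda$. With a suitable gain, LayerNorm multiplies the stored vector $z$ by $1+O(|z|^2/\lambda^2)$.

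The width, the depth and the ideal affine coefficients are all $m^{O(1)}$. Suppose inductively that every stored bit is within $m^{O(1)}/\lambda$ of its ideal value. Then the logits, head outputs and threshold arguments are within $(mB)^{O(1)}/\lambda$ of theirs. For $\lambda=(mB)^C$, each threshold stays on the same flat piece, so it writes its bit with error at most $1/\lambda$. An erasure leaves only the LayerNorm error. Errors therefore do not compound, and the induction continues.

All values are bounded by $2$. For large $C$, the affine readout assembles the output digits with error at most $m^{-s}$. □
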